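\documentclass[a4paper,12pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{definition*}{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{Vol}
\DeclareMathOperator*{\argmin}{argmin}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\normf}[1]{\Vert #1\Vert_F}
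\newcommand{\norms}[1]{\Vert #1\Vert_2}

\begin{document}

\title{A tight lower bound for deterministic subset selection\\ with threshold pivoting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Greedy methods of subset selection access a matrix $X \in \R^{m \times n}$ through pivot searches: they fix a seminorm and look for a column on which it is largest. Osinsky and Kozyrev find a submatrix whose volume is within a factor $e^{O(m)}$ of the maximum with $O(m \log\log m)$ such searches. We determine how far this count can be reduced under threshold pivoting, where a search may return any column within a fixed factor $\tau > 1$ of the best one. Every deterministic algorithm, with arbitrary adaptively chosen seminorms, needs $m \log^* m - O(m)$ searches in the worst case, where $\log^*$ is the iterated logarithm. The same number is needed to find a submatrix, of any width, that expresses all columns with coefficient vectors of bounded length. The Dominant-split algorithm of Osinsky and Kozyrev matches this bound up to $O(m)$. More generally, with $Rm$ searches the best guarantee on the volume ratio of a square submatrix is $\Theta(L)^{m/2}$, where $L \geq 1$ is the $(R-1)$-fold logarithm of $m$. For exact pivots we prove the bound $m \log^* m - O(m)$ for Dominant-split itself, but not for all algorithms.

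\vspace{6pt}
\noindent\textbf{Keywords:} subset selection, maximum volume, threshold pivoting, query complexity, optimal design

\vspace{6pt}
\noindent\textbf{AMS subject classifications:} 65F55, 68Q17, 90C27, 62K05
\end{abstract}

\section{Introduction}

Let $X \in \R^{m \times n}$ be a matrix of rank $m$ with columns $x_1, \dots, x_n$. Subset selection asks for a set $\cS$ of $k \geq m$ columns through which all the others are expressed with small coefficients. For any $c > 1$, Osinsky and Kozyrev~\cite{OK} find a submatrix $X_\cS$ with
\begin{equation}\label{eqn:column}
\norms{X_\cS^\dag x_j}^2 \leq \frac{m + (c^2-1)k}{k-m+1}\,, \qquad j \notin \cS\,,
\end{equation}
and hence with
\begin{equation}\label{eqn:frobenius}
\normf{X_\cS^\dag X}^2 \leq m + \frac{m + (c^2-1)k}{k-m+1}(n-k)\,,
\end{equation}
in $O(nkm + nm^2 \log\log m + nm^2/\log c)$ operations. Their algorithm, Dominant-split, increases the volume $\vol(X_\cS) = \sqrt{\det(X_\cS X_\cS^T)}$ by exchanging columns. Each of its steps is a search for the column with the largest score, and costs $O(nm)$.

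The middle term of this cost depends neither on the number of selected columns nor on the accuracy. It pays for $O(m \log\log m)$ searches that bring the volume within a factor $e^{O(m)}$ of the maximum. At least $m$ searches are needed just to reach full rank. It is natural to ask whether a finer analysis, or a better choice of scores, makes $O(m)$ of them sufficient.

Double logarithms of the same origin occur in Khachiyan's algorithm for the minimum volume enclosing ellipsoid~\cite{Khachiyan,Todd}, in greedy D-optimal design~\cite{Madan}, and in the analysis~\cite{Osinsky18} of the Maxvol algorithm~\cite{Maxvol}. Subsets with $\norms{X_\cS^\dag x_j} = O(1)$ are also studied as approximate volumetric spanners~\cite{BMV}. If only~\eqref{eqn:frobenius} is required, the middle term can be avoided: derandomized volume sampling~\cite{KO} reaches it in $O(nkm)$ operations, using the orthonormal factor of $X$ and scores that are not seminorms. Its guarantee concerns the sum of the left-hand sides of~\eqref{eqn:column} and not their maximum.

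The lower bounds known to us are of other kinds. \c{C}ivril and Magdon-Ismail~\cite{CM} and Di Summa, Eisenbrand, Faenza and Moldenhauer~\cite{DEFM} give bad examples for the greedy choice of linearly independent columns, and prove NP-hardness of approximation. Oracle lower bounds for computing volumes and for rounding convex bodies~\cite{BF,LPST} concern membership or separation queries. They do not apply to the maximization of a general seminorm, which is a much stronger query.

\subsection{Our contribution}

We consider all deterministic algorithms that access $X$ only by maximizing seminorms over its columns. The maximization is approximate: any column whose score is within a factor $\tau > 1$ of the largest may be returned. This is the rule of threshold pivoting~\cite{DER} and of weak greedy algorithms~\cite{Binev}. Throughout the paper $m \geq 3$,
\[
L_1 = m\,, \qquad L_{j+1} = \log_2 L_j\,,
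\]
and $\log^* m$ is the largest $j$ with $L_j > 1$.

Our main result, Theorem~\ref{thm:lower}, is a lower bound for this whole class. For fixed $\tau > 1$ and $n \geq (R+1)m$, an algorithm that makes $Rm$ searches can be forced to miss the maximum volume by a factor $\Omega(L_R)^{m/2}$, as long as $L_R$ exceeds a constant. It can also be forced to leave a column with $\norms{X_\cS^\dag x_j}^2 = \Omega(L_R)$, even if it keeps every column it has seen. In particular, $O(m)$ searches do not suffice.

Theorem~\ref{thm:upper} shows that Dominant-split attains this volume ratio up to $e^{O(m)}$, with threshold or exact pivots. Thus the factor $\log\log m$ of~\cite{OK} can be replaced by $\log^* m$, and under threshold pivoting the optimal deterministic number of searches is
\[
m \log^* m + O(m)\,.
\]
Theorem~\ref{thm:exact} gives an explicit matrix on which Dominant-split needs this many searches with exact pivots as well.

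The closest earlier work is~\cite{DEFM}. It shows that one greedy pass over suitably rounded columns has volume ratio $O(\log m)^{m/2}$, and that this is tight for that method. The idea of sorting pivots into geometric scales, with a loss governed by the number of scales, is theirs. The idea of constructing the input while answering the queries is the resisting oracle of Nemirovsky and Yudin~\cite{NY}. The main new ingredient is a hierarchy of hidden columns, each level of which is made of sums of the pivots returned from the level below. It makes the loss recur whatever queries are asked, and in whatever order.

Theorem~\ref{thm:lower} counts searches and not arithmetic operations. It does not cover randomized algorithms or $\tau = 1$.

\subsection{Organization}

Section~\ref{sec:prelim} defines pivot searches and recalls Dominant-split. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:upper} the matching upper bound. The example for exact pivots is given in Section~\ref{sec:exact}, and open questions in Section~\ref{sec:conclusion}.

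\section{Preliminaries}\label{sec:prelim}

\subsection{Volumes}

We write $A_\cS = X_\cS X_\cS^T$ and $V_k = \max_{|\cT| = k} \vol(X_\cT)$. If $X_\cS$ has rank $m$, put
\[
l_j = \norms{X_\cS^\dag x_j}^2 = x_j^T A_\cS^{-1} x_j\,.
\]
Adding a column $s \notin \cS$ multiplies the squared volume by $1 + l_s$, and removing a column $r \in \cS$ multiplies it by $1 - l_r$. The numbers $l_r$, $r \in \cS$, lie in $[0,1]$ and sum to $m$. So the best removal from a set of $k+1$ columns keeps at least the fraction $\frac{k-m+1}{k+1} = \binom{k}{m}/\binom{k+1}{m}$ of the squared volume. In particular,
\begin{equation}\label{eqn:Vk}
V_k^2 \leq V_{k+1}^2 \leq \frac{k+1}{k-m+1} V_k^2\,, \qquad V_k^2 \leq \binom{k}{m} V_m^2\,.
\end{equation}

We need two more standard inequalities. For a positive definite $M$, Hadamard's inequality applied to $X_\cT^T M X_\cT$ with $|\cT| = m$ gives
\begin{equation}\label{eqn:hadamard}
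V_m^2 \det M \leq \Big( \max_j x_j^T M x_j \Big)^m\,.
\end{equation}
Next, let $\cZ \subset \R^m$ be a finite set, and let $V$ be the largest volume of $m$ of its vectors. For weights $w_z \geq 0$ with sum $w$, the Cauchy--Binet formula gives
\begin{equation}\label{eqn:binet}
\det \Big( \sum_{z \in \cZ} w_z z z^T \Big) \leq \frac{w^m}{m!} V^2 \leq \Big( \frac{ew}{m} \Big)^m V^2\,.
\end{equation}

\subsection{Pivot searches}

\begin{definition*}
Fix a threshold $\tau \geq 1$. In a \emph{search}, an algorithm specifies a seminorm $\|\cdot\|$ on $\R^m$. It receives the index and the entries of a column $x_s$, the \emph{pivot}, that has not been returned before. The answer is \emph{valid} if $\|x_j\| \leq \tau \|x_s\|$ for every column $j$ that has not been returned before. A \emph{pivoting algorithm} knows $m$, $n$ and $\tau$, accesses $X$ only through searches, and outputs a subset of the pivots. Its guarantees must hold for all valid answers.
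\end{definition*}

The computation between searches is not restricted. Excluding earlier pivots does not weaken a search, because the algorithm can store them and compare their scores with the new one. Below, to \emph{pivot on} a seminorm means to obtain in this way an index $s \notin \cS$ with $\|x_j\| \leq \tau\|x_s\|$ for all $j \notin \cS$.

Maxvol pivots on $\|X_\cS^{-1} x\|_\infty$. Greedy addition~\cite{MO} and Dominant-split pivot on $\norms{X_\cS^\dag x}$. Column pivoted QR (CPQR) pivots $m$ times on the distance to the span of the chosen columns. No entry of its triangular factor exceeds $\tau$ times the diagonal entry of the same row in absolute value. As in~\cite[Proposition~1]{OK}, Hadamard's inequality then shows that the chosen set $\cI$ satisfies
\begin{equation}\label{eqn:cpqr}
\vol(X_\cI) \geq (\tau^2 m)^{-m/2}\, V_m\,.
\end{equation}

\subsection{Dominant-split algorithm}

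Algorithm~\ref{alg:split} is Dominant-split with the greedy initialization of~\cite{OK}. We state it for $2m-1$ columns, the size used in the advanced initialization of that paper, and allow threshold pivots. With rank-one updates each step costs $O(nm)$ operations~\cite[Section~3]{OK}.

\begin{algorithm}[htbp]
\caption{Dominant-split with $2m-1$ columns.}\label{alg:split}
\begin{algorithmic}[1]
\Require $X \in \R^{m \times n}$ of rank $m$ with $n \geq 2m$, parameter $c > 1$.
\State Let $\cS$ be the set of $m$ columns chosen by CPQR.
\Loop
  \State Pivot on $\norms{X_\cS^\dag x}$ to obtain $s \notin \cS$.
  \If{$|\cS| < 2m-1$}
    \State $\cS \gets \cS + s$.
  \Else
    \State Take $r \in \argmin_{j \in \cS} l'_j$, where $l'_j = x_j^T A_{\cS+s}^{-1} x_j$.
    \State \textbf{if} $(1 + l_s)(1 - l'_r) \leq c^2$ \textbf{then return} $\cS$.
    \State $\cS \gets \cS + s - r$.
  \EndIf
\EndLoop
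\end{algorithmic}
\end{algorithm}

When $|\cS| = 2m-1$, the $2m$ numbers $l'_j$, $j \in \cS+s$, sum to $m$, so the smallest is at most $1/2$. It is $l'_r$ or $l'_s$, and $(1+l_s)(1-l'_s) = 1$. Therefore
\begin{equation}\label{eqn:gain}
\max\big\{ 1,\ (1+l_s)(1-l'_r) \big\} \geq \frac{1 + l_s}{2}\,.
\end{equation}

\section{A lower bound for all deterministic algorithms}\label{sec:lower}

We answer the searches first and decide what the other columns of $X$ are afterwards. The construction rests on one observation. Suppose that about $m$ pivots were returned in blocks of size $d$, and that the scale was halved after each block. Take one pivot from every block, and add them with random signs and a small factor $\delta$. For any search, the terms from blocks that were not yet complete form a geometric series, so they change the score only within the threshold. Yet the covariance of this sum is $\delta^2/d$ times the sum of $xx^T$ over the pivots. So $m$ such sums have far greater volume than the pivots when $d \ll \delta^2 m$.

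The algorithm may, of course, find these sums too. When it does, we treat them in the same way, one level higher.

Fix $\tau \in (1,2]$ and an integer $R \geq 1$ with $L_R \geq 4$. Put
\begin{equation}\label{eqn:parameters}
\delta = \frac{\tau - 1}{2\tau}\,, \qquad u_j = R - j + 2\,, \qquad d_j = \Big\lceil \frac{8 u_j m}{L_j} \Big\rceil\,, \qquad j \in \overline{1,R}\,.
\end{equation}
Every pivot will have a \emph{level} in $\overline{1,R+1}$. For $j \leq R$, the pivots of level $j$ are grouped, in order of appearance, into \emph{blocks} of $d_j$ pivots, and $b_j$ is the number of complete blocks. We always have $b_{R+1} = 0$. The \emph{candidates} of level $j$ are the elements of $2^{-b_j} Z_j$, where the finite symmetric sets $Z_j$ are maintained by Algorithm~\ref{alg:adversary}. The same vector may be returned several times, as different columns.

\begin{algorithm}[htbp]
\caption{Answering the searches.}\label{alg:adversary}
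\begin{algorithmic}[1]
\State $Z_1 \gets \{\pm e_1, \dots, \pm e_m\}$; \ $Z_2, \dots, Z_{R+1} \gets \{0\}$; \ $b_1, \dots, b_{R+1} \gets 0$.
\For{search number $t = 1, 2, \dots$ with seminorm $\|\cdot\|$}
  \State Choose $j \in \overline{1,R+1}$ and $x \in 2^{-b_j} Z_j$ with the largest $\|x\|$.
  \State Answer with column number $t$, set $x_t = x$, and give it level $j$.
  \If{$j \leq R$ and $x_t$ completes a block $B$ of level $j$}
    \State $b_j \gets b_j + 1$.
    \State $Z_{j+1} \gets Z_{j+1} \cup \{ z \pm \delta y : z \in Z_{j+1},\ y \in B \}$.
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

We call the candidates that are present after the last search \emph{final}. The first proposition shows that any of them may be used as a column of $X$.

\begin{proposition}\label{prop:valid}
The answers of Algorithm~\ref{alg:adversary} are valid for every matrix that consists of the pivots followed by any number of final candidates.
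\end{proposition}

\begin{proof}
The sets $Z_j$ only grow. Denote their final values by $Z_j^\infty$, and number the blocks of each level from zero. Then block number $b$ of level $j$ lies in $2^{-b} Z_j^\infty$.

Fix a search with seminorm $\|\cdot\|$. Let $b_j$ and $Z_j$ have the values that they had when it was made, and let $\mu$ be the score of its pivot. Put
\[
\nu_j = 2^{-b_j} \max_{z \in Z_j^\infty} \|z\|\,.
\]
Since $b_j$ never decreases, all later pivots of level $j$ and all final candidates of level $j$ have score at most $\nu_j$. It remains to prove that $\nu_j \leq \tau\mu$.

The set $Z_1$ does not change, so $\nu_1 \leq \mu$. An element of $Z_{j+1}^\infty$ has the form $z + \delta \sum_{b \geq b_j} y_b$, where $z \in Z_{j+1}$, and $y_b$ is either zero or, up to sign, a pivot from block number $b$ of level $j$. Here $2^{-b_{j+1}} \|z\| \leq \mu$ by the choice of the pivot, and $\|y_b\| \leq 2^{b_j - b} \nu_j$. Hence
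\[
\nu_{j+1} \leq \mu + 2\delta \nu_j = \mu + (1 - 1/\tau)\nu_j\,,
\]
and the claim follows by induction on $j$.
\end{proof}

From now on $b_j$ denotes the final value. Let $A_j$ be the sum of $xx^T$ over the pivots in the complete blocks of level $j$.

\begin{proposition}\label{prop:weights}
For every $j \in \overline{1,R}$ the following holds.
\begin{enumerate}
\item All pivots of levels $j$ and higher lie in the span of the pivots of level $j$.
\item $A_j = \sum_z w_z zz^T$, where $z$ runs over the final candidates, $w_z \geq 0$, and $\sum_z w_z$ equals $\omega_j = 4^{b_{j+1}} d_j / \delta^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Each $Z_{i+1}$ lies in the span of the pivots of level $i$, which gives the first claim. For the second, choose a uniformly random pivot $y_B$ and a uniformly random sign $\sigma_B$ for each complete block $B$ of level $j$, all independently. Then $z = 2^{-b_{j+1}} \delta \sum_B \sigma_B y_B$ is a final candidate, and $\mathbb{E}\, zz^T = A_j / \omega_j$.
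\end{proof}

By the second claim and~\eqref{eqn:binet}, the complete blocks contribute little volume as long as $\omega_j \ll m$. By the first claim, a level cannot be skipped: unless it has nearly $m$ pivots, the higher levels miss many dimensions. Together these facts give the main result.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0$ with the following property. Let $1 < \tau \leq 2$, let $R \in \overline{1,\log^* m}$, and suppose that
\[
\Lambda = \frac{(\tau-1)^2 L_R}{C_0} > 1\,, \qquad n \geq (R+1)m\,.
\]
Then for every deterministic pivoting algorithm that makes at most $Rm$ searches there are a matrix $X \in \R^{m \times n}$ of rank $m$ and valid answers for which the set $\cP$ of all pivots satisfies
\begin{equation}\label{eqn:lower_volume}
\vol(X_\cP) \leq \Lambda^{-m/2}\, V_m\,.
\end{equation}
Moreover, every $\cS \subseteq \cP$ with $\rank X_\cS = m$ satisfies
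\begin{equation}\label{eqn:lower_norms}
\max_{j \notin \cS} \norms{X_\cS^\dag x_j}^2 \geq \Lambda\,, \qquad
\norms{X_\cS^\dag X}^2 \geq \Lambda \big( n - (R+1)m \big)\,.
\end{equation}
\end{theorem}

\begin{proof}
Choose $C_0 \geq 2000$ so large that all $L \geq C_0$ satisfy
\begin{equation}\label{eqn:large}
9 \log_2 L \leq L^{1/4}, \quad 2^{L/2} \geq 4L, \quad L^{4/\sqrt{L}} \leq 2, \quad e(2 + \log_2 L)\, 2^{-\sqrt{L}/4} \leq \frac{1}{L}\,.
\end{equation}
Since $\Lambda > 1$, these inequalities hold for $L_1, \dots, L_R$. Answer the searches by Algorithm~\ref{alg:adversary}. Let $A$ be the sum of $xx^T$ over all pivots. Let $\cZ$ consist of the pivots and the final candidates, and let $V$ be the largest volume of $m$ vectors of $\cZ$. The candidates of level $1$ span $\R^m$, so $V > 0$. In Items~1--4 we prove that
\begin{equation}\label{eqn:goal}
\Big( \frac{\det A}{V^2} \Big)^{1/m} \leq \frac{40e}{\delta^2 L_R}\,.
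\end{equation}
As $\delta \geq (\tau-1)/4$ and $640e < C_0$, the right-hand side is at most $1/\Lambda$.

\begin{enumerate}[wide]
\item \textbf{The first unfinished level.} To prove~\eqref{eqn:goal} we may assume that $A$ is nonsingular. Let $n_j$ be the number of pivots of level $j$. Let $i$ be the least index in $\overline{1,R}$ with $n_i < (1 - L_i^{-1/2})m$, and let $i = R+1$ if there is none. Proposition~\ref{prop:weights} gives $n_1 \geq m$, so $i \geq 2$. Since $L_{j-1} = 2^{L_j} \geq 4L_j$,
\[
\varepsilon := \sum_{j < i} L_j^{-1/2} \leq 2 L_{i-1}^{-1/2} \leq \frac12\,.
\]
There are at most $Rm$ pivots, so for every $j \leq i$
\begin{equation}\label{eqn:count}
n_j + \dots + n_{R+1} \leq (R - j + 1 + \varepsilon)m\,.
\end{equation}
Thus for $2 \leq j \leq \min(i,R)$ we have $b_j \leq u_j m / d_j \leq L_j/8$, that is, $4^{b_j} \leq L_{j-1}^{1/4}$.

We have $u_R = 2 \leq \log_2 L_R$, and $\log_2 L_{j-1} = L_j \geq 1 + \log_2 L_j$. Hence $u_j \leq \log_2 L_j$ for all $j$. Since $L_j \leq m$, it follows from~\eqref{eqn:parameters} and~\eqref{eqn:large} that $d_j \leq 9 u_j m / L_j \leq m L_j^{-3/4}$. Recalling that $b_{R+1} = 0$, we obtain
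\begin{equation}\label{eqn:omega}
\sum_{j<i} d_j \leq \varepsilon m\,, \qquad
\omega_j \leq \frac{m}{\delta^2 \sqrt{L_j}} \quad (j < i)\,, \qquad
\omega_R \leq \frac{18m}{\delta^2 L_R}\,.
\end{equation}

\item \textbf{Splitting the pivots.} Write $A = A' + A''$ with $A' = \sum_{j<i} A_j$. The matrix $A''$ collects the pivots of levels $i$ and higher, together with the incomplete blocks of the lower levels. By~\eqref{eqn:count} and~\eqref{eqn:omega}, the number of these pivots is
\[
N \leq (R - i + 1 + 2\varepsilon)m\,.
\]
Let $\rho = \rank A''$ and $0 < \eta \leq 1$. The matrix
\[
A^{-1/2}(A' + \eta A'')A^{-1/2} = I - (1-\eta) A^{-1/2} A'' A^{-1/2}
\]
has $m - \rho$ eigenvalues equal to $1$, and the others are at least $\eta$. Hence $\det A \leq \eta^{-\rho} \det(A' + \eta A'')$. By Proposition~\ref{prop:weights}, $A' + \eta A''$ is a nonnegative combination of the matrices $zz^T$, $z \in \cZ$, with total weight $\omega + \eta N$, where $\omega = \sum_{j<i} \omega_j$. Now~\eqref{eqn:binet} gives
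\begin{equation}\label{eqn:master}
\Big( \frac{\det A}{V^2} \Big)^{1/m} \leq \eta^{-\rho/m}\, \frac{e(\omega + \eta N)}{m}\,.
\end{equation}

\item \textbf{The case $i = R+1$.} Here the lower levels have used up almost all searches: $\rho \leq N \leq 2\varepsilon m \leq 4m/\sqrt{L_R} \leq m$. We have $\sum_{j<R} L_j^{-1/2} \leq 2 \cdot 2^{-L_R/2} \leq 1/L_R$, so~\eqref{eqn:omega} gives $\omega \leq 19m/(\delta^2 L_R)$. Take $\eta = 1/L_R$. The right-hand side of~\eqref{eqn:master} is at most
\[
L_R^{4/\sqrt{L_R}} \cdot \frac{20e}{\delta^2 L_R} \leq \frac{40e}{\delta^2 L_R}\,.
\]

\item \textbf{The case $i \leq R$.} Take $\eta = L_{i-1}^{-1/2} = 2^{-L_i/2}$. Then $\varepsilon \leq 2\eta$, $\omega \leq 2\eta m/\delta^2$ and $N \leq u_i m \leq m \log_2 L_i$. By the first claim of Proposition~\ref{prop:weights},
\[
\frac{\rho}{m} \leq \frac{n_i + \sum_{j<i} d_j}{m} \leq 1 - \frac{1}{\sqrt{L_i}} + 2\eta \leq 1 - \frac{1}{2\sqrt{L_i}}\,.
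\]
The right-hand side of~\eqref{eqn:master} is therefore at most
\[
\frac{e(2 + \log_2 L_i)}{\delta^2}\, \eta^{1 - \rho/m}
\leq \frac{e(2 + \log_2 L_i)}{\delta^2}\, 2^{-\sqrt{L_i}/4}
\leq \frac{1}{\delta^2 L_i} \leq \frac{1}{\delta^2 L_R}\,.
\]
This completes the proof of~\eqref{eqn:goal}.

\item \textbf{The matrix.} Let $\cM \subseteq \cZ$ consist of $m$ vectors of volume $V$. If $A$ is nonsingular, Hadamard's inequality and~\eqref{eqn:goal} give
\[
\prod_{z \in \cM} z^T A^{-1} z \geq \frac{V^2}{\det A} \geq \Lambda^m\,.
\]
So some $z_* \in \cM$ has $z_*^T A^{-1} z_* \geq \Lambda > 1$. This vector is not a pivot, and hence is a final candidate. If $A$ is singular, let $z_*$ be any final candidate.

Let $X$ consist of the pivots, then the other vectors of $\cM$, and then copies of $z_*$ up to a total of $n$ columns. There are at least $n - (R+1)m$ copies. The answers are valid by Proposition~\ref{prop:valid}. Since $V_m = V > 0$, the rank is $m$ and~\eqref{eqn:lower_volume} holds. If $\cS \subseteq \cP$ has rank $m$, then $A_\cS \preceq A$, so $\norms{X_\cS^\dag z_*}^2 \geq \Lambda$. This gives~\eqref{eqn:lower_norms}.\qedhere
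\end{enumerate}
\end{proof}

Since $V_k \geq V_m$, inequality~\eqref{eqn:lower_volume} bounds the volume ratio for every output size $k \geq m$. For $k \geq 2m-1$ the right-hand sides of~\eqref{eqn:column} and~\eqref{eqn:frobenius} are at most $2c^2$ and $2c^2 n$. So both bounds fail once $\Lambda > 4c^2$ and $n \geq 2(R+1)m$. The restriction $\tau \leq 2$ loses nothing, because valid answers stay valid for a larger threshold.

A preliminary LQ decomposition does not avoid~\eqref{eqn:lower_volume} or the first inequality in~\eqref{eqn:lower_norms}, provided that $n$ may be exponentially large. Indeed, by induction on the level, all vectors of $\cZ$ have Euclidean norm at most $1$. So the sum of $xx^T$ over the pivots and $\cM$ is at most $(R+1)mI$. The difference is a sum of matrices $yy^T$ with $\|y\|_1 \leq 2^{-Rm}$, and their number can be fixed in terms of $m$ and $R$. Such vectors $y$ always lie in the convex hull of the candidates of level $1$, so they can replace the extra copies of $z_*$. Then $XX^T = (R+1)mI$, and a fixed rescaling of the construction makes the rows orthonormal.

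\section{The matching upper bound}\label{sec:upper}

We now turn to Algorithm~\ref{alg:split}. Call each addition or exchange after CPQR a \emph{step}. Let $\cS_t$ be the selected set after $t$ steps, and put
\[
G_t = \Big( \frac{V_m}{\vol(X_{\cS_t})} \Big)^{2/m}.
\]
The analysis in~\cite{OK} treats each step separately and shows that $m$ steps reduce a large $\ln G_t$ by a constant factor. We combine the information from $m$ consecutive searches into one ellipsoid that contains all columns.

\begin{proposition}\label{prop:round}
If Algorithm~\ref{alg:split} makes at least $t+m$ steps, then
\[
G_{t+m} \leq 2e\tau^2 \big( 1 + \max\{0, \ln G_t\} \big)\,.
\]
\end{proposition}

\begin{proof}
Shift the numbering so that the $m$ steps in question start from $\cS_0$. Multiplying $X$ on the left by a nonsingular matrix, assume that $A_{\cS_0} = I$.
\begin{enumerate}[wide]
\item For $t \in \overline{0,m-1}$ let $\gamma_t = \det A_{\cS_{t+1}} / \det A_{\cS_t} \geq 1$. If $s$ is the column inserted in this step, then $\gamma_t \geq (1 + l_s)/2$. For an addition this is clear, and for an exchange it is~\eqref{eqn:gain}. Columns outside $\cS_t$ have $l_j \leq \tau^2 l_s$, and columns inside have $l_j \leq 1$. So every column $x$ of $X$ satisfies $x^T A_{\cS_t}^{-1} x \leq 2\tau^2 \gamma_t$.

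Let $B_t$ be $I$ plus the sum of $x_s x_s^T$ over the first $t$ inserted columns, and put
\[
\lambda_t = 2\tau^2 \min_{i \leq t} \gamma_i \geq 1\,, \qquad h = \frac1m \sum_{t=0}^{m-1} \ln \lambda_t\,.
\]
Since $B_t \succeq A_{\cS_i}$ for all $i \leq t$, every column satisfies $x^T B_t^{-1} x \leq \lambda_t$. Also
\begin{equation}\label{eqn:progress}
G_m = G_0 \prod_{t=0}^{m-1} \gamma_t^{-1/m} \leq 2\tau^2 e^{-h} G_0\,.
\end{equation}

\item The numbers $W_t = (t+1)/(m\lambda_t)$ increase with $t$. With $W_{-1} = 0$, define
\[
M = \sum_{t=0}^{m-1} (W_t - W_{t-1}) B_t^{-1}\,.
\]
For every column $x$, the inequality $1 - a \leq -\ln a$ and summation by parts give
\[
x^T M x \leq 1 + \sum_{t=1}^{m-1} \frac{t}{m} \Big( 1 - \frac{\lambda_t}{\lambda_{t-1}} \Big)
\leq 1 + \sum_{t=1}^{m-1} \frac{t}{m} \ln \frac{\lambda_{t-1}}{\lambda_t}
= 1 + h - \ln \lambda_{m-1} \leq 1 + h\,.
\]

\item The matrices $B_t^{-1}$ decrease with $t$, so $M \succeq W_t B_t^{-1}$. The matrix $B_t^{-1}$ is the identity on a subspace of dimension at least $m - t$. Hence the $(m-t)$-th largest eigenvalue of $M$ is at least $W_t$, and
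\[
\det M \geq \prod_{t=0}^{m-1} W_t = \frac{m!}{m^m} e^{-mh} \geq e^{-m(1+h)}\,.
\]
By~\eqref{eqn:hadamard}, $G_0 \leq (1+h)e^{1+h}$, and~\eqref{eqn:progress} yields $G_m \leq 2e\tau^2(1+h)$. This proves the claim if $h \leq \ln G_0$. Otherwise~\eqref{eqn:progress} gives $G_m \leq 2\tau^2$ directly.\qedhere
\end{enumerate}
\end{proof}

\begin{theorem}\label{thm:upper}
Let $1 \leq \tau \leq 2$, $1 < c \leq 2$ and $n \geq 2m$.
\begin{enumerate}
\item Let $R \in \overline{2,\log^* m}$, and stop Algorithm~\ref{alg:split} after $Rm$ searches if it has not terminated earlier. For every $k \in \overline{m,n}$, greedy removals or additions then produce a set $\cS$ of $k$ columns with
\[
\vol(X_\cS) \geq (640 L_R)^{-m/2}\, V_k\,,
\]
using at most $\max\{0, k - 2m + 1\}$ further searches.
\item Algorithm~\ref{alg:split} terminates after at most $m \log^* m + 4m/\ln c + 1$ searches. Its output satisfies $\norms{X_\cS^\dag x_j}^2 \leq \tau^2(2c^2 - 1)$ for all $j$.
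\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Proof of bounds.} At termination~\eqref{eqn:gain} gives $l_s \leq 2c^2 - 1$. So all $l_j$ are at most $\tau^2(2c^2-1) \leq 28$, and the current value $G$ of $G_t$ is at most $28$ by~\eqref{eqn:hadamard}.

We claim that $G \leq 160 L_R$ after $Rm$ searches, or at an earlier termination, for every $R \in \overline{1,\log^* m}$. For $R = 1$ this follows from~\eqref{eqn:cpqr}. Suppose that it holds for $R - 1$. If the algorithm terminates within $Rm$ searches, then $G \leq 28$. Otherwise Proposition~\ref{prop:round} and $L_R > 1$ give
\[
G \leq 8e(1 + \ln 160 + \ln L_{R-1}) \leq 8e(2 + \ln 160) L_R \leq 160 L_R\,.
\]

For $R \geq 2$ the set has $2m-1$ columns. If $k \leq 2m-1$, greedy removal keeps at least the fraction $\binom{k}{m}/\binom{2m-1}{m} \geq 4^{-m}\binom{k}{m}$ of the squared volume. The required bound then follows from~\eqref{eqn:Vk}.

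For larger $k$ we use the argument of~\cite[Proposition~4]{OK}. Consider a greedy addition of a column $s$ to a set of $q \geq 2m-1$ columns. If $l_s \geq m/(q-m+1)$, then by~\eqref{eqn:Vk} the ratio of the current volume to the maximum does not decrease. Otherwise every set $\cT$ of $q+1$ columns has
\[
\tr(A_\cS^{-1} A_\cT) \leq m + (q+1)\frac{\tau^2 m}{q-m+1} \leq 9m\,,
\]
and the AM--GM inequality gives $\vol(X_{\cS+s}) \geq \vol(X_\cS) \geq 9^{-m/2} V_{q+1}$. In both cases the bound is preserved.

\textbf{Proof of the number of searches.} For $R = \log^* m$ we have $R \geq 2$ and $L_R \leq 2$, so $G \leq 320$ after $Rm$ searches. By~\eqref{eqn:Vk}, $G \geq 1/4$ at all times. Each exchange divides $G^m$ by more than $c^2$. Hence at most $m \ln 1280/(2\ln c) \leq 4m/\ln c$ exchanges remain, and one more search detects termination.
\end{proof}

Take $\tau = 1$, $c = 2$ and $R = \log^* m$ in the first claim. We obtain $k$ columns with volume at least $1280^{-m/2} V_k$. Started from them, Dominant-split with any parameter $c > 1$ makes $O(m/\log c)$ exchanges. So~\eqref{eqn:column} and~\eqref{eqn:frobenius} are reached in
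\[
O(nkm + nm^2 \log^* m + nm^2/\log c)
\]
operations. For $\tau > 1$ the two theorems determine the number of searches.

\begin{corollary}\label{cor:tight}
Fix $\tau \in (1,2]$ and $K \geq 1280$, and let $n \geq m \log^* m$. For each of the following tasks, the least worst-case number of searches of a deterministic pivoting algorithm is $m \log^* m + O(m)$, where the constant depends only on $\tau$ and $K$.
\begin{enumerate}
\item Given $k \in \overline{m,2m-1}$, find $k$ columns with $\vol(X_\cS) \geq K^{-m/2} V_k$.
\item Find a set of columns of any size with $\rank X_\cS = m$ and $\norms{X_\cS^\dag x_j}^2 \leq K$ for all $j$.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds are Theorem~\ref{thm:upper} with $c = 2$. For the lower bounds we may assume that $m > K' = C_0 K/(\tau-1)^2$. Let $R$ be the largest index with $L_R > K'$. Then $\log^* m - \log^* K' \leq R \leq \log^* m - 1$, and Theorem~\ref{thm:lower} applies with $\Lambda > K$.
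\end{proof}

In the same way, Theorems~\ref{thm:lower} and~\ref{thm:upper} together with~\eqref{eqn:cpqr} settle every budget of the form $Rm$. For fixed $\tau \in (1,2]$ and $k = m$, the best volume ratios that can be guaranteed deterministically with $m$, $2m$, $3m$, \dots\ searches are
\[
\Theta(m)^{m/2}, \qquad \Theta(\log m)^{m/2}, \qquad \Theta(\log\log m)^{m/2}, \qquad \dots
\]

\section{An example for exact pivots}\label{sec:exact}

Proposition~\ref{prop:valid} needs $\tau > 1$, whereas the algorithms of~\cite{OK} use exact pivots. For Dominant-split, however, we can predict the searches and fix the hierarchy in advance. Hadamard matrices take the place of the random signs.

Let $m \geq 2^{16}$ be a power of two. Define $J_p = 4$ and $J_{j-1} = 16^{J_j}$, where $p \geq 2$ is the largest length for which $J_1 \leq m$. Since $8 \cdot 16^{J} \leq 2^{8J}$ for $J \geq 4$ and $\log^* 32 = 4$, we have $p \geq \log^* m - 4$. Let $H_j$ be a Hadamard matrix of order $J_j$, with entries $\pm 1$. Starting from $U_1 = I$, put
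\begin{equation}\label{eqn:example}
X_j = U_j \Big( \diag\big(1, 2^{-1}, \dots, 2^{1-J_j}\big) \otimes I_{m/J_j} \Big)\,, \qquad
U_{j+1} = \frac12 X_j \big( H_j \otimes I_{m/J_j} \big)\,.
\end{equation}

\begin{theorem}\label{thm:exact}
Let $m \geq 2^{16}$ be a power of two, $\tau = 1$ and $1 < c \leq 2$. On the matrix $X = [X_1, \dots, X_p]$, Algorithm~\ref{alg:split} inserts all columns of $X_1$, then all columns of $X_2$, and so on. It thus makes at least $m(\log^* m - 4)$ searches. Every column inserted in this sequence after CPQR has $l_s > 250$, so~\eqref{eqn:column} is violated before each of these exchanges.
\end{theorem}

\begin{proof}
\begin{enumerate}[wide]
\item In this proof $A_j = X_j X_j^T$. For $j \geq 2$ we have $U_j U_j^T = \frac14 J_{j-1} A_{j-1}$, and therefore
\begin{equation}\label{eqn:growth}
4^{J_j} A_{j-1} \preceq A_j \preceq \tfrac14 J_{j-1} A_{j-1}\,.
\end{equation}
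A column of $U_{j+1}$ has the form $\frac12 \sum_{b=0}^{J_j - 1} \pm 2^{-b} v_b$, where $v_b$ is a column of $U_j$ and $2^{-b} v_b$ is a column of $X_j$. So in any seminorm the largest score of a column of $U_j$ does not increase with $j$. In particular, the largest score in $U_{j+1}$ bounds all scores in $X_{j+1}, \dots, X_p$.

\item Suppose that CPQR has chosen a proper subset of the columns of the diagonal matrix $X_1$. Let $\mu$ be the largest length of its other columns. The squared distance from a column of $U_2$ to the chosen span is at most $\frac14 \cdot \frac43 \mu^2 < \mu^2$. Hence CPQR chooses exactly $X_1$.

\item We show that the following invariant holds until $X_p$ is exhausted. For some $j \geq 2$, the set $\cS$ contains all of $X_{j-1}$ and a proper subset $\cF$ of $X_j$. Its other columns are \emph{old}, that is, they belong to $X_1, \dots, X_{j-2}$.

Put $\tilde A = A_{j-1} + X_\cF X_\cF^T$. By~\eqref{eqn:growth}, $\sum_{i \leq j-2} A_i \preceq 0.01 A_{j-1}$, so $\tilde A \preceq A_\cS \preceq 1.01 \tilde A$. The matrix $U_j^{-1} \tilde A U_j^{-T}$ is diagonal, and hence the columns of $X_j$ are orthogonal in the inner product given by $\tilde A^{-1}$. Those in $\cF$ have squared length below $1$. A column outside $\cF$ with scale $2^{-b}$ has squared length $4^{-b-1} J_{j-1} \geq 4^{J_j} \geq 256$. Let $\mu^2$ be the largest of these numbers. A column of $U_{j+1}$ has squared length at most
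\[
\frac14 \Big( J_j + \frac43 \mu^2 \Big) < \frac{\mu^2}{2}\,,
\]
and an old column has squared length at most $1$. So the exact pivot $s$ is a column of $X_j$, and $l_s \geq \mu^2/1.01 > 250$. If $|\cS| < 2m-1$, it is added and the invariant is kept. Otherwise~\eqref{eqn:gain} shows that an exchange takes place.

\item It remains to identify the removed column $r$. The columns of $X_j$ in $\cS + s$ have $l' \geq \frac{1}{1.01} \cdot \frac{256}{257} > \frac12$, so none of them is removed. If $s$ completes $X_j$, the invariant now holds with $j+1$ in place of $j$.

Otherwise the $2m$ columns of $\cS + s$ include an old one, and by~\eqref{eqn:growth} it has $l' \leq 4^{-J_{j-1}}$. On the other hand, $A_{\cS+s} \preceq 1.01 A_{j-1} + A_j \preceq J_{j-1} A_{j-1}$, so every column of $X_{j-1}$ has $l' \geq 1/J_{j-1} > 4^{-J_{j-1}}$. Hence $r$ is old, and the invariant is kept.\qedhere
\end{enumerate}
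\end{proof}

The advanced initialization of~\cite{OK} may complete the CPQR set by any $m-1$ columns. If these are zero columns appended to $X$, the same proof applies with the zero columns counted as old.

\section{Conclusion}\label{sec:conclusion}

The $O(m \log\log m)$ searches in the initialization of~\cite{OK} can be reduced to $m \log^* m + O(m)$ without changing the exchange rule. This count is tight for Dominant-split, even with exact pivots. With any fixed threshold $\tau > 1$, no deterministic choice of seminorms saves more than $O(m)$ of these searches.

Two cases remain open. The matrix in Theorem~\ref{thm:lower} depends on the queries, so the proof says nothing about randomized algorithms on a matrix fixed in advance. The proof also uses the threshold to hide the terms of a sum that come from later blocks, and an exact search with a suitable seminorm can detect these terms. We do not know whether this can be exploited to finish in $O(m)$ exact searches.

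\end{document}
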